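# Locally private distributed online estimation under moving, non-rushing Byzantine attacks: the exact noise threshold and the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines how much noise resilient distributed online estimation (DOE) can tolerate when the attack moves. Sensors take bounded, independent, unbiased measurements of a scalar parameter and randomize each one on arrival with privacy budget $\epsilon_k$. At every step, an attacker forges up to $F\ge1$ of the messages entering each agent of a digraph and may change its targets freely. It knows the parameter and the whole past, but it is non-rushing: it does not see the current noise in the messages it leaves intact. Put $W_k=\sum_{t\le k}\min(1,\epsilon_t)^{4F+2}$. We prove that all agents can converge to the parameter if and only if the digraph is strongly $(2F+1)$-robust with respect to the sensors and $W_k\to\infty$. The optimal worst-case mean square error then has order $W_k^{-1/(2F+1)}$. The algorithm replaces trimming by a debiased median, and the matching attack comes from a Padé approximant. For one agent that hears all sensors under a constant budget, the minimax error is found up to absolute constants. A worst-case error floor remains for monotone rules under Laplace noise of constant scale, and for all rules if the attacker is rushing.

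**KEYWORDS**
Byzantine attack, differential privacy, distributed online estimation, minimax rate, persistent noise

## 1 | INTRODUCTION

In distributed online estimation (DOE), the nodes of a network learn a parameter from noisy measurements and from each other's messages. A passive adversary reads these messages, and the usual defense is to add noise. An active adversary forges some of them, and the usual defense is to trim extreme values [1]. Fiore and Russo [2] combined the two defenses for consensus, using exponentially decaying noise. Wang, Zhang and Liu [3] studied the combination for estimation over digraphs, with polynomially decaying noise and a fixed set of faulty agents. They asked for the optimal noise and privacy budgets compatible with convergence.

Each defense alone tolerates much more. Without faults, decreasing step sizes average out noise that persists or even grows [4,5]. Without noise, trimming works whichever messages are false, so it survives faults that move at every step, in the sense of Santoro and Widmayer [6]. Together, however, the defenses interfere. By sending large values, an attacker makes the filter discard low noise samples and retain high ones. Zero-mean noise thus becomes a bias.

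The known remedies use a fixed faulty set. They average each source over time before filtering [7,8], or identify the faulty sources [9]. For moving attacks on noisy sensors, the available guarantee is a bounded error [10].

Several lower bounds suggest that this cannot be improved. A bias is unavoidable under Huber's contamination [11], local privacy amplifies it [12], and algorithms that ignore the senders' identities have an error floor [13]. But these arguments let the number of false values fluctuate, or restrict the horizon. To our knowledge, it has remained open whether a hard cap of $F$ forgeries per step permits exact convergence under persistent noise.

We settle this question for a scalar parameter, bounded independent measurements that are randomized on arrival, and a non-rushing attacker. The contributions are as follows.

First, exact convergence is possible if and only if the digraph is strongly $(2F+1)$-robust with respect to the sensors and
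$$\sum_k\min(1,\epsilon_k)^{4F+2}=\infty .$$
We also obtain the optimal rate (Theorems 2 and 4, Corollary 1). Compared with [2,3], the noise may grow. Compared with [7–9], the attack may move. Compared with [10], the error tends to zero. The same filter gives almost sure consensus under persistent noise (Theorem 3).

Second, for one agent hearing $n\ge2F+1$ sensors with a constant budget $\epsilon\le1$, the minimax mean square error after $k$ steps is, up to absolute constants,
$$\min\Big\{1,\ \frac1{\epsilon^2}\Big[\frac1{nk}+\min\Big(\frac{F^2}{n^2},\ \frac Fn\,k^{-1/(2F+1)}\Big)\Big]\Big\}$$
(Theorem 5). So the manipulation term $F^2/(n\epsilon)^2$ of [12] is temporary, although it lasts very long. The same exponent holds for Gaussian measurements without privacy (Corollary 2).

Third, under Laplace noise of constant scale, every monotone rule has a worst-case error floor. This includes all compositions of medians, trimmed means and time averages. Against a rushing attacker, every rule has such a floor (Theorem 6).

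Some ingredients have precedents. The graph condition is known from resilient observers [14], and the contraction of information by local privacy from [15]. Moment matching gives the same exponent for mixtures with $F+1$ components [16,17]. Our lower bound also matches moments, and our upper bound must in addition handle arbitrary, adaptively chosen forgeries.

Section 2 formulates the problem. Section 3 contains the algorithm, its analysis and the lower bounds. Section 4 works out an example, and Section 5 concludes.

Throughout, $F\ge1$ and $m=2F+1$. The symbol $e_r$ denotes the elementary symmetric polynomial of degree $r$, and $\mathbf 1$ is the all-ones vector. A polynomial is multi-affine if it has degree at most one in each variable. $\mathrm{Lap}(\sigma)$ has density $e^{-|v|/\sigma}/(2\sigma)$, with $\mathrm{Lap}(0)$ the point mass at zero. KL denotes relative entropy.

## 2 | PRELIMINARIES

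### 2.1 | Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $N$ nodes, and let $\mathcal N_i$ be the set of in-neighbors of $i$. A nonempty set $X$ is *$r$-reachable* if some $i\in X$ has at least $r$ in-neighbors outside $X$.

**Definition 1** ([1,14]). $\mathcal G$ is *$r$-robust* if, of any two disjoint nonempty sets, at least one is $r$-reachable. It is *strongly $r$-robust with respect to* $\mathcal S$ if every nonempty subset of $\mathcal V\setminus\mathcal S$ is $r$-reachable.

In the second case, removing one node at a time lists $\mathcal V\setminus\mathcal S$ so that each node has at least $r$ in-neighbors among $\mathcal S$ and its predecessors.

### 2.2 | Observation model

The nodes consist of a set $\mathcal S$ of $n$ *sensors* and a nonempty set of *agents*. Sensor $j$ measures
$$y_j(k)=\theta+\omega_j(k),\qquad k=1,2,\dots,$$
and agent $i$ produces an estimate $x_i(k)$ of $\theta\in[-1,1]$. A device that does both is represented by two nodes.

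**Assumption A1.** The noises $\omega_j(k)$ are independent over $j$ and $k$ and have mean zero, and $|y_j(k)|\le1$.

The noise laws are unknown and may vary with $j$ and $k$.

### 2.3 | Fault/adversary model

Communication is synchronous. An agent's message at step $k$ depends on what it received before that step and on its own randomness.

The attacker may tamper with links. It may also hijack a sensor for one step, which replaces that sensor's report at the source. It does not alter the memory of a non-faulty agent. Let $\mathcal A_i(k)\subseteq\mathcal N_i$ be the senders whose messages to $i$ are forged at step $k$. The other messages are called *genuine*.

**Assumption A2.** For every agent $i$ and step $k$, $|\mathcal A_i(k)|\le F$. Conditionally on everything before step $k$, on $\mathcal A_i(k)$ and on the forged values sent to $i$, the step-$k$ measurement and masking noises of the nodes in $\mathcal N_i\setminus\mathcal A_i(k)$ keep their nominal independent laws.

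The second requirement is what *non-rushing* means. It holds, for example, if the targets and the false values or offsets are chosen before the current noise is drawn. They may depend on $\theta$, on all states and on all earlier noise.

*Remark 1.* A fixed $F$-local set of non-rushing Byzantine nodes is a special case. Regard each faulty node as running the algorithm on genuine inputs while all its messages to non-faulty agents are overwritten.

### 2.4 | Differential privacy

**Definition 2** (Local privacy). Fix budgets $\epsilon_k\in(0,\infty]$. An algorithm is *locally private* if sensor $j$ draws its step-$k$ report from a kernel $Q_{j,k}(\cdot\mid y_j(k))$ such that
$$Q_{j,k}(\Upsilon\mid y)\le e^{\epsilon_k}Q_{j,k}(\Upsilon\mid y')$$
for all $y,y'\in[-1,1]$ and all measurable $\Upsilon$. The value $\epsilon_k=\infty$ imposes no constraint. The kernel may depend on all earlier messages, with a hijacked report counted in its forged form. It may not depend on earlier raw measurements. The agents' computations are unrestricted.

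The mechanism in [3] has this structure, since each broadcast is a randomized function of one new measurement and of earlier broadcasts. Protecting only changes of a fixed size $\delta$, as is done there, affects only the constants below. Define
$$a_k=\min(1,\epsilon_k),\qquad W_k=\sum_{t=1}^ka_t^{2m}.$$

## 3 | MAIN RESULT

### 3.1 | Algorithm design

Among any $F+1$ incoming messages, at least one is genuine. Hence a product of more than $F$ correctly centered messages has mean zero, whatever the attacker does. Each agent therefore averages such products over time and looks for centers that make them small.

**Transmit phase.** Time is divided into deterministic *epochs*. During an epoch, agent $i$ holds a constant state $\xi_i\in[-1,1]$. For a sensor, we write $\xi_j=\theta$ in the analysis. Sensors send $y_j(k)$ and agents send $\xi_i$, each with fresh $\mathrm{Lap}(\sigma_k)$ noise added, where $\sigma_k=2/\epsilon_k$. Privacy does not require noise on the agents' messages. We include it so that noisy links are also covered.

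**Receive phase.** Agent $i$ converts the value $v$ received from $j$ into $z_{ij}(k)=\psi_k(v)$, where
$$\psi_k(v)=\begin{cases}v,&|v|\le1,\\ (1+\sigma_k)\operatorname{sign}v,&|v|>1.\end{cases}$$
A missing message is read as $0$.

**Lemma 1.** *Always $|z_{ij}(k)-\xi_j|\le4/a_k$. Under the conditioning in A2, the genuine residuals $z_{ij}(k)-\xi_j$ are independent and have mean zero.*

*Proof.* The bound follows from $2+\sigma_k\le4/a_k$. Let $v$ be $u\in[-1,1]$ plus Laplace noise. Given $v>1$, the overshoot $v-1$ is exponential with mean $\sigma_k$, and the same holds below $-1$. Thus $\mathbb E\psi_k(v)=\mathbb Ev=u$. Assumptions A1 and A2 give the rest. ∎

**Update phase.** Give step $k$ the weight $a_k^{2m}$, and let $W$ be the total weight of the epoch. For $I\subseteq\mathcal N_i$ with $|I|\le m$, agent $i$ forms
$$M_I(v)=\frac1W\sum_{k\in\text{epoch}}a_k^{2m}\prod_{j\in I}\big(z_{ij}(k)-v_j\big).$$
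The coefficients of this polynomial are running averages and can be updated recursively. For each $T\subseteq\mathcal N_i$ with $|T|=m$, put
$$D_T(v)=\max_{I\subseteq T,\ |I|>F}|M_I(v)|,\qquad \mu_T=\min_{v\in[-1,1]^T}\Big\{\max_{j\in T}v_j+4D_T(v)^{1/m}\Big\}.\tag{1}$$
We call $\mu_T$ the *debiased median* of the inputs in $T$.

**Algorithm 1** (agent $i$; inputs $F$, $N$ and the budgets). Start with the estimate $x_i=0$. In stage $s=1,2,\dots$:

1. Set $\xi_i=-1$.
2. Run $N$ epochs, each ending as soon as its weight reaches $2^s$. After each epoch, set $\xi_i\leftarrow\min\{1,\max_T\mu_T\}$.
3. Set $x_i\leftarrow\xi_i$, and keep this estimate until the next stage ends.

An agent needs neither the topology nor the location of the sensors. The analysis rests on the following identity.

**Lemma 2.** *Let $|T|=m$, let $z,v,v'\in\mathbb R^T$, and put $c_r=(-1)^{r-F-1}\binom{r-1}F$. Then*
$$\prod_{j\in T}(v'_j-v_j)=\sum_{I\subseteq T,\ |I|>F}c_{|I|}\prod_{j\in T\setminus I}(v'_j-v_j)\Big[\prod_{j\in I}(z_j-v_j)+\prod_{j\in I}(v'_j-z_j)\Big].\tag{2}$$

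*Proof.* By inclusion–exclusion, $G(w)=\sum_{r>F}c_re_r(w)$ is the indicator that $w\in\{0,1\}^T$ has more than $F$ ones. Since $m=2F+1$, we have $G(w)+G(\mathbf 1-w)=1$ on $\{0,1\}^T$. Both sides are multi-affine, so this holds for all real $w$. Substitute $w_j=(z_j-v_j)/(v'_j-v_j)$ and clear denominators. Vanishing denominators are covered by continuity. ∎

**Lemma 3.** *For all received values and all $v,v'\in[-1,1]^T$,*
$$\min_{j\in T}|v_j-v'_j|\le4D_T(v)^{1/m}+4D_T(v')^{1/m}.\tag{3}$$
*Consequently, if $\eta$ is the maximum of $4D_T(\xi)^{1/m}$ over all agents and all $T$, then*
$$\min_{j\in T}\xi_j-\eta\le\mu_T\le\max_{j\in T}\xi_j+\eta.\tag{4}$$

*Proof.* Average (2) over the epoch. There are $2^{m-1}$ sets $I$, with $|c_r|\le2^{r-1}$ and $|v'_j-v_j|\le2$. Hence
$$\prod_{j\in T}|v'_j-v_j|\le4^m\big(D_T(v)+D_T(v')\big),$$
which gives (3).

Taking $v=\xi$ in (1) proves the upper bound in (4). For any $v$, (3) supplies a $j\in T$ with $v_j+4D_T(v)^{1/m}\ge\xi_j-\eta$. This proves the lower bound. ∎

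*Remark 2.* With $\eta=0$, (4) is the guarantee of the ordinary median of $2F+1$ noise-free values, $F$ of which may be false. Computing (1) requires a nonconvex minimization in $m$ variables, once per epoch for each $T$.

### 3.2 | Privacy analysis

**Theorem 1** (Differential privacy). *Algorithm 1 is locally private. If two measurement arrays differ in a finite set $J$ of entries, the probabilities of any event concerning the sensors' reports differ by a factor of at most $\exp\sum_{(j,k)\in J}\epsilon_k$. The same holds for all messages and estimates, provided the attacker accesses those entries only through their reports.*

*Proof.* Shifting $\mathrm{Lap}(2/\epsilon_k)$ by at most $2$ changes its density by a factor of at most $e^{\epsilon_k}$. The masks are independent, so these factors multiply. Under the proviso, all other quantities are obtained by post-processing. ∎

### 3.3 | Convergence analysis

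**Lemma 4.** *Under A1 and A2, in an epoch of weight $W$ and for every $u>0$,*
$$\mathbb E\eta^2\le256N^{1+1/m}W^{-1/m},\qquad \mathbb P\big[\eta>16(2u/W)^{1/(2m)}\big]\le2N^{m+1}e^{-u}.$$

*Proof.* A set $I$ with $F<|I|\le m$ contains a genuine sender at every step. By Lemma 1, $M_I(\xi)$ is therefore a sum of martingale differences, and the one at step $k$ is bounded by $4^ma_k^m/W$. The squares of these bounds add up to $16^m/W$. Thus
$$\mathbb EM_I(\xi)^2\le16^m/W,$$
and the Azuma–Hoeffding inequality gives $\mathbb P\big[|M_I(\xi)|>4^m\sqrt{2u/W}\big]\le2e^{-u}$.

There are at most $N^{m+1}$ pairs $(i,I)$. Summing second moments and applying Jensen's inequality proves the first claim. A union bound proves the second. ∎

**Theorem 2.** *Suppose that A1 and A2 hold and that $\mathcal G$ is strongly $(2F+1)$-robust with respect to $\mathcal S$. Then Algorithm 1 satisfies, for every agent $i$ and every $k$,*
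$$\mathbb E\,(x_i(k)-\theta)^2\le512N^4\,W_k^{-1/(2F+1)}.$$
*If $W_k\to\infty$, then also*
$$|x_i(k)-\theta|=O\Big(\big(W_k^{-1}\log\log W_k\big)^{1/(4F+2)}\Big)\quad\text{a.s.}$$

*Proof.* Fix a stage $s$. Let $h_l$ be the sum of the values of $\eta$ over its first $l$ epochs, and list the agents as in Section 2.1. We claim that after $l$ epochs:

- every node has $\xi_j\le\theta+h_l$;
- the sensors and the first $l$ agents have $\xi_j\ge\theta-h_l$.

For $l=0$ this holds because the agents start at $-1$. The upper bound passes from $l-1$ to $l$ by (4). Each of the first $l$ agents has a set $T$ of $m$ in-neighbors among the sensors and the first $l-1$ agents. For that set, (4) gives $\mu_T\ge\theta-h_l$. Truncation at $1\ge\theta$ preserves this bound, so the claim follows.

The stage thus ends with error at most $h_N$. By Lemma 4,
$$\mathbb Eh_N^2\le256N^{3+1/m}2^{-s/m}.\tag{5}$$
With $s=0$, the right side also bounds the squared error of the initial estimate.

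Now let $s$ be the number of stages completed by time $k$. An epoch of stage $r$ has weight less than $2^r+1$, so $W_k\le8N2^s$. Substituting this in (5) and using $m\ge3$ proves the first assertion.

For the second, take $u=2\log s$ in Lemma 4. The Borel–Cantelli lemma gives $h_N=O\big((2^{-s}\log s)^{1/(2m)}\big)$ almost surely. Finally, $2^s\le W_k\le8N2^s$ for $s\ge1$. ∎

The filter also applies to consensus. Suppose that all nodes are agents, with initial states in $[-1,1]$. Run stages $s_0,s_0+1,\dots$ without resetting. After each epoch, let $\xi_i$ be the midpoint of the smallest interval containing its old value and all the numbers $\min(1,\mu_T)$.

**Theorem 3.** *Suppose that A2 holds, $\mathcal G$ is $(2F+1)$-robust, and $\sum_k(1+\sigma_k)^{-(4F+2)}=\infty$. Then all states converge almost surely to a common limit. The expected distance of this limit from the interval spanned by the initial states is at most $C2^{-s_0/(4F+2)}$, where $C$ depends only on $N$ and $F$.*

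*Proof.* The series condition is equivalent to $W_k\to\infty$, so every stage ends. Let the states span $[p,q]$ at the start of a stage, put $V=q-p$, and define $h_l$ as above. By (4), after $l$ epochs the states lie in $[p-h_l,q+h_l]$. At that time, define the disjoint sets
$$X_l=\{i:\xi_i>q+h_l-2^{-l-1}V\},\qquad Y_l=\{i:\xi_i<p-h_l+2^{-l-1}V\}.$$

Suppose that $i\notin X_l$, or that $i$ has $m$ in-neighbors outside $X_l$. By (4), its interval has lower end at most $q+h_{l+1}-2^{-l-1}V$ and upper end at most $q+h_{l+1}$. Hence $i\notin X_{l+1}$. The same reasoning applies to $Y_l$.

Both sets are therefore nonincreasing. By robustness, one of them shrinks whenever both are nonempty. After $N$ epochs one is empty, so the new spread is at most $(1-2^{-N-1})V+2h_N$.

By (5), the sum of $h_N$ over all stages has expectation at most $C2^{-s_0/(2m)}$ and is finite almost surely. So the spread tends to zero. In each stage the endpoints move outward by at most $h_N$. They therefore converge, and the limit satisfies the stated bound. ∎

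### 3.4 | Lower bounds

We now construct two attacks under which the joint laws of any $2F$ reports agree for two different parameters. The main difficulty is to show that the forged laws are nonnegative.

For $C(z)=\sum_{r\le p}C_rz^r$, write
$$C^{[p]}(g_1,\dots,g_p)=\sum_rC_r\,e_r(g)\Big/\binom pr .$$
This is the unique symmetric multi-affine polynomial whose value at $z\mathbf 1$ is $C(z)$.

**Lemma 5** (Grace–Walsh–Szegő [18]). *If $g_1,\dots,g_p$ lie in a closed disk of the complex plane, then $C^{[p]}(g)=C(\zeta)$ for some $\zeta$ in that disk.*

For $n\ge m$, define
$$\pi(r)=\prod_{l=F+1}^{2F}\Big(1-\frac rl\Big),\qquad U(z)=\sum_{r=0}^n\pi(r)\binom nrz^r,\qquad A(z)=\sum_{r=0}^F\pi(r)\binom nrz^r.$$

**Lemma 6.** *One has $U(z)=(1+z)^{n-F}B(z)$, where $\deg B\le F$ and $A(0)=B(0)=1$. Every zero of $A$ or $B$ has modulus at least $(F+1)/(n+2)$.*

*Proof.* The polynomial $U$ is obtained from $(1+z)^n$ by applying the $F$ operators $1-(z/l)\,d/dz$. None raises the degree, and each lowers the multiplicity of the zero $-1$ by at most one. This gives the factorization.

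Since $\pi$ vanishes exactly at $F+1,\dots,2F$, the difference $U-A$ vanishes at $0$ to order exactly $m$. Thus $A/B$ is the diagonal Padé approximant of $(1+z)^{n-F}$. The Wronskian $R=U'A-UA'$ vanishes at $0$ to order exactly $2F$. It is also $(1+z)^{n-F-1}$ times a polynomial of degree at most $2F$. Hence
$$R(z)=c\,z^{2F}(1+z)^{n-F-1},\qquad c\ne0.$$

We finish with a classical argument of Stieltjes type. Let $z_1$ be a zero of least modulus of $A$, or of $B$, and let $z_2,z_3,\dots$ be the other zeros of the same polynomial. We may assume $|z_1|<1$. Then $R(z_1)\ne0$, so the zero is simple.

Note that $R'=U''A-UA''$. At $z_1$, the ratio $R'/R$ therefore equals $A''/A'$ in the first case, and $U''/U'=B''/B'+2(n-F)/(1+z_1)$ in the second. Multiplying by $z_1/2$ gives
$$\sum_{j\ne1}\frac{z_1}{z_1-z_j}=F+\frac{\kappa z_1}{2(1+z_1)},$$
where $\kappa=n-F-1$ or $\kappa=-(n-F+1)$, respectively.

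The sum has at most $F-1$ terms. Each has real part at most $1/2$, because $|z_j|\ge|z_1|$. It follows that
$$(n-F+1)|z_1|\ge(F+1)|1+z_1|\ge(F+1)(1-|z_1|),$$
which is the claim. ∎

**Lemma 7.** *Let $n\ge m$. For $j=1,\dots,n$, let $P_j$ and $P'_j=(1+g_j)P_j$ be probability laws with $|g_j|\le m/(8n)$ and $\int g_j^2\,dP_j\le\chi^2$. There are two attacks, one on $\bigotimes P_j$ and one on $\bigotimes P'_j$, with the following properties. Each replaces a uniformly random set of $F$ coordinates without reading any coordinate. The resulting laws $L_0$ and $L_1$ satisfy*
$$\mathrm{KL}(L_1\|L_0)\le(22n\chi^2/m)^m.$$

*Proof.* By Lemma 6, all zeros of $A$ and $B$ have modulus at least $m/(4n)$. Factoring the two polynomials gives $|A(\zeta)|,|B(\zeta)|\ge2^{-F}$ for $|\zeta|\le m/(8n)$.

By Lemma 5, $A^{[F]}$ and $B^{[F]}$ have modulus at least $2^{-F}$ on the real cube $[-m/(8n),m/(8n)]^F$. They are real and continuous there and equal $1$ at the origin. So both are at least $2^{-F}$ on the cube.

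Choose a set $X$ of size $F$ uniformly. Draw its coordinates with density $A^{[F]}(g_X)$ in the first attack and $B^{[F]}(g_X)$ in the second, both relative to $\bigotimes_{j\in X}P_j$. These densities integrate to one because $\int g_j\,dP_j=0$. Relative to $P=\bigotimes_jP_j$, the resulting densities are
$$f_0=\binom nF^{-1}\sum_XA^{[F]}(g_X),\qquad f_1=\binom nF^{-1}\sum_XB^{[F]}(g_X)\prod_{j\notin X}(1+g_j).$$

Both are symmetric and multi-affine in $g$, with diagonals $A$ and $U$. Thus $f_0=A^{[n]}(g)\ge2^{-F}$, $f_1=U^{[n]}(g)$, and
$$f_1-f_0=\sum_{r\ge m}\pi(r)e_r(g).$$
For $r\ge m$, we have $|\pi(r)|=\binom{r-F-1}F\big/\binom{2F}F\le2^r$. Products of the $g_j$ over different index sets are orthogonal under $P$. Therefore
$$\mathrm{KL}(L_1\|L_0)\le\int\frac{(f_1-f_0)^2}{f_0}\,dP\le2^F\sum_{r\ge m}4^r\binom nr\chi^{2r}\le2^F\sum_{r\ge m}\Big(\frac{4en\chi^2}m\Big)^r.$$
We may assume $\chi\le m/(8n)$, so the ratio of this series is below $1/2$. The claim follows from $2^{F+1}\le2^m$ and $8e<22$. ∎

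**Theorem 4.** *Consider any locally private algorithm. The suprema below range over parameters, noise laws and attacks satisfying A1 and A2.*

*(a) If $\mathcal G$ is not strongly $(2F+1)$-robust with respect to $\mathcal S$, then some agent $i$ has $\sup\mathbb E(x_i(k)-\theta)^2\ge1$ for every $k$.*

*(b) If $n\ge m$ and $\bar a=\sup_ka_k$, then for every agent $i$ and every $k$,*
$$\sup\mathbb E\,(x_i(k)-\theta)^2\ge\frac1{16}\min\Big\{1,\ \frac{m^2}{64n^2\bar a^2},\ \frac m{22n}W_k^{-1/m}\Big\}.\tag{6}$$

*In case (a), and in case (b) when $W_k$ is bounded, there are a fixed parameter, noise law and attack under which $x_i(k)$ does not converge to $\theta$ in probability.*

*Proof.* (a) Let $X$ be a set of agents that is not $m$-reachable. For $i\in X$, split $\mathcal N_i\setminus X$ into two sets $C_i^+$ and $C_i^-$, each of size at most $F$.

Run two executions with noise-free measurements and $\theta=\pm1$. Agents in $X$ use the same randomness in both, and the other nodes use independent randomness. In both executions, agent $i\in X$ receives from $C_i^+$ the messages of the $+$ execution, and from $C_i^-$ those of the $-$ execution.

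Each execution satisfies A2, because the attacker can simulate the other one with its own randomness. By induction on $k$, the agents in $X$ have identical views in the two executions. Their estimates cannot be close to both $1$ and $-1$, which gives both assertions.

(b) Let $\Delta^2$ be the minimum in (6). Let the measurements take the values $\pm1$, with mean $\theta=0$ or $\theta=\Delta$. Condition on the agents' own randomness and on the earlier reports, and write $Q_\pm=Q_{j,t}(\cdot\mid\pm1)$. The report of sensor $j$ at step $t$ then has law $P_j=(Q_++Q_-)/2$ or $(1+g_j)P_j$, where
$$g_j=\Delta\,\frac{d(Q_+-Q_-)}{d(Q_++Q_-)},\qquad |g_j|\le\Delta\tanh(\epsilon_t/2)\le\Delta a_t.\tag{7}$$

Since $\Delta a_t\le m/(8n)$, we may hijack sensors at each step as in Lemma 7. These attacks satisfy A2. By the chain rule, the two laws of the history up to time $k$ have relative entropy at most $(22n\Delta^2/m)^mW_k\le1$. By Pinsker's inequality, their total variation distance is below $3/4$. Since $x^2+(x-\Delta)^2\ge\Delta^2/2$, the two mean square errors add up to at least $\Delta^2/8$. This proves (6).

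If $W_k$ is bounded, define $\Delta$ using $\sup_kW_k$. The same two attacks then work for all $k$, and the two probabilities of an error of at least $\Delta/2$ always add up to at least $1/4$. ∎

Theorems 2 and 4 together give the characterization.

**Corollary 1.** *A locally private algorithm that makes all agents converge to $\theta$ whenever A1 and A2 hold exists if and only if $\mathcal G$ is strongly $(2F+1)$-robust with respect to $\mathcal S$ and*
$$\sum_k\min(1,\epsilon_k)^{4F+2}=\infty .$$
*The criterion is the same for convergence in probability, in mean square and almost surely. When it holds, the optimal worst-case mean square error has order $W_k^{-1/(2F+1)}$ as $k\to\infty$.*

*Remark 3.* Laplace noise is thus optimal in order among all locally private mechanisms. It may grow like $k^\gamma$ exactly when $\gamma\le1/(4F+2)$. When $\epsilon_k=\infty$, the reports may be the measurements themselves. In that case (6) holds for every function of the corrupted measurements, however much memory the sensors have.

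### 3.5 | Sharp dependence on the number of sensors

**Theorem 5.** *Let one agent receive the reports of $n\ge2F+1$ sensors. Let $\epsilon_k\equiv\epsilon$ and $a=\min(1,\epsilon)$. For every $k\ge1$, the minimax mean square error of locally private algorithms under A1 and A2 lies between two positive absolute constants times*
$$\min\Big\{1,\ \frac1{a^2}\Big[\frac1{nk}+\min\Big(\frac{F^2}{n^2},\ \frac Fn\,k^{-1/(2F+1)}\Big)\Big]\Big\}.$$

*Proof.* Without an attack, (7) bounds the relative entropy of all reports by $nk\Delta^2a^2$. The argument of Theorem 4(b) then gives the lower bound $\frac1{16}\min\{1,(nka^2)^{-1}\}$. Together with (6), this proves the lower half.

For the upper half, use Laplace reports. Let $z(t)\in\mathbb R^n$ be the converted values at step $t$, and put $b=4/a$. We take the best of three estimators.

The estimate $0$ has squared error at most $1$. The average of all $nk$ converted values has mean square error at most $2b^2\big(1/(nk)+F^2/n^2\big)$. Indeed, by Lemma 1 its genuine residuals are orthogonal, and its forged residuals contribute at most $bF/n$.

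For the third estimator, put $\rho=b\sqrt{m/n}$ and
$$u_r(x)=\frac1k\sum_{t\le k}\frac{e_r(z(t)-x\mathbf 1)}{\binom nr},\qquad D(x)=\max_{F<r\le m}\frac{|u_r(x)|}{\rho^r}.$$
Let $\hat x$ be the smallest minimizer of $D$ on $[-1,1]$.

Suppose that $f\le F$ values are forged at step $t$. Expand $e_r(z(t)-\theta\mathbf 1)$ according to the number $l$ of forged factors. For $r>F$, the terms are conditionally centered and orthogonal. The conditional second moment is therefore at most
$$b^{2r}\sum_l\binom fl^2\binom{n-f}{r-l}\le2^Fb^{2r}\binom nr.$$
Since $\binom nr\ge(n/m)^r$ for $r\le m$, we obtain $\mathbb ED(\theta)^2\le(F+1)2^F/k\le2^m/k$.

Average (2), with $v=\theta\mathbf 1$ and $v'=\hat x\mathbf 1$, over time and over all $T$:
$$(\hat x-\theta)^m=\sum_{r=F+1}^mc_r\binom mr(\hat x-\theta)^{m-r}\big[u_r(\theta)+(-1)^ru_r(\hat x)\big].$$
Put $q=|\hat x-\theta|/\rho$ and use $D(\hat x)\le D(\theta)$. If $q>0$, then
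$$1\le D(\theta)\sum_{r=F+1}^m2^r\binom mrq^{-r}\le3^mD(\theta)\max\{q^{-m},q^{-(F+1)}\}.$$
Hence $q^2\le Y^{1/m}+Y^{1/(F+1)}$, where $Y=9^mD(\theta)^2$ and $\mathbb EY\le18^m/k$. Jensen's inequality gives $\mathbb Eq^2\le(18+18^2)k^{-1/m}$. Thus
$$\mathbb E(\hat x-\theta)^2\le342\,b^2\,\frac mn\,k^{-1/m},$$
and $m\le3F$ completes the proof. ∎

*Remark 4.* The third estimator stores only $2F+1$ running averages and ignores the senders' identities. Suppose that the sensors share one kernel and the algorithm uses each step's reports only as an unordered collection. The positions of the forgeries in Lemma 7 are then irrelevant. So Theorem 5 also gives the minimax error of such algorithms against a *fixed* faulty set. This is consistent with the floor in [13], which concerns horizons at most exponential in the number of faulty workers.

**Corollary 2.** *Let $\theta\in[-1,1]$, and let the $\omega_j(k)$ be independent standard Gaussian variables. Suppose that one agent receives the unmasked measurements of $n\ge2F+1$ sensors, subject to A2. For fixed $n$ and $F$, the minimax mean square error has order $k^{-1/(2F+1)}$ as $k\to\infty$.*

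*Proof.* The sign of a genuine measurement has mean $2\Phi(\theta)-1$, where $\Phi$ is the normal distribution function. This map has a Lipschitz inverse for $\theta\in[-1,1]$. Theorem 5, applied to the signs, gives the upper bound.

For the lower bound, let $P=N(0,1)$, $\Delta^2=mk^{-1/m}/(44n)$ and $g(y)=e^{\Delta y-\Delta^2/2}-1$. Let $\tilde g$ be $g\,\mathbb 1\{|y|\le\Delta^{-1/2}\}$ minus its mean under $P$. Then
$$\sup|\tilde g|=O(\sqrt\Delta),\qquad \int\tilde g^2dP\le2\Delta^2,\qquad \int|g-\tilde g|\,dP=O(e^{-1/(4\Delta)}).$$
For large $k$, Lemma 7 applies to $P$ and $(1+\tilde g)P$ and gives total relative entropy at most $1$. Replacing the genuine law $(1+\tilde g)P$ by $N(\Delta,1)$ costs $O(nke^{-1/(4\Delta)})=o(1)$ in total variation. We conclude as in Theorem 4(b). ∎

### 3.6 | Monotone rules and rushing attackers

**Theorem 6.**

*(a) Let the reports be the measurements plus $\mathrm{Lap}(\sigma)$ noise, with $\sigma>0$ constant. Suppose that $x_i(k)$ is nondecreasing in every report when all other randomness is fixed. Then its worst-case mean square error under A1 and A2 is at least $\frac14\min\{1,\sigma/(2n)\}^2$ for every $k$.*

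*(b) Suppose that the attacker may read all current reports before hijacking one sensor. Then every locally private algorithm has worst-case mean square error at least $\frac14\min\{1,1/(2n\bar a)\}^2$ for every $k$.*

*Proof.* (a) Use noise-free measurements with $\theta=0$ or $\theta=\Delta=\min\{1,\sigma/(2n)\}$. Let $\phi$ be a bounded nondecreasing function of one step's reports. Let $\phi^{j\pm}$ be its value when report $j$ is set to $\pm\infty$.

The two laws of one report are within $1/(4n)$ in total variation. Moreover, any two $n$-fold products of these laws have density ratio at most $e^{1/2}$. Change one factor at a time, and write $\phi^{j+}-\phi^{j-}=(\phi^{j+}-\phi)+(\phi-\phi^{j-})$. This gives
$$\mathbb E_\Delta\phi-\mathbb E_0\phi\le\frac1n\sum_j\big\{\mathbb E_0[\phi^{j+}-\phi]+\mathbb E_\Delta[\phi-\phi^{j-}]\big\},$$
that is,
$$\frac1n\sum_j\mathbb E_\Delta\phi^{j-}\le\frac1n\sum_j\mathbb E_0\phi^{j+}.\tag{8}$$

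Clip the estimate to $[-1,1]$ and average out all other randomness. Extend the resulting function to infinite reports by taking first the limits at $-\infty$ and then those at $+\infty$. The extension is nondecreasing.

At every step, let the attacker set a uniformly chosen report to $+\infty$ if $\theta=0$, and to $-\infty$ if $\theta=\Delta$. Applying (8) step by step shows that the mean estimate under $\theta=\Delta$ is no larger than under $\theta=0$. So one of the two biases is at least $\Delta/2$ in magnitude. By bounded convergence, finite forgeries approach this bias.

(b) Use (7) with $\Delta=\min\{1,1/(2n\bar a)\}$, so that $|g_j|\le1/(2n)$. When $\theta=0$, the attacker evaluates the $g_j$ at the current reports and selects sensor $j$ with probability $(g_j)_-\prod_{l<j}(1+g_l)$. These probabilities add up to at most $e^{1/2}-1<1$. It redraws the selected report, if there is one, from the law proportional to $(g_j)_+P_j$.

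Since $\int(g_j)_+dP_j=\int(g_j)_-dP_j$, the joint density becomes
$$1+\sum_jg_j\prod_{l<j}(1+g_l)=\prod_j(1+g_j).$$
This is the law of the reports when $\theta=\Delta$ and there is no attack. The two cases are indistinguishable, which proves the bound. ∎

## 4 | ILLUSTRATIVE EXAMPLE

Take three sensors, one agent, $F=1$, a constant budget and $\theta=0$. Suppose that the attacker visits the sensors in turn and reports a constant $c\in(0,1]$. The time average on every link tends to $c/3$. Averaging first and trimming afterwards therefore gives the wrong limit.

The polynomials of Theorem 5, however, converge to
$$u_2(x)=x(x-2c/3),\qquad u_3(x)=x^2(c-x).$$
Their only common zero is the true parameter.

The attack of Lemma 7 is harder to detect. Here $A(z)=1+3z/2$ and $B(z)=1-z/2$. When $\theta=0$, the three converted reports have means $(0,0,3\Delta/2)$ in random order. When $\theta=\Delta$, they have means $(\Delta,\Delta,-\Delta/2)$. Since
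$$(x-\Delta)^2(x+\Delta/2)-x^2(x-3\Delta/2)=\Delta^3/2,$$
the means of single reports and of products of two reports agree. Only the triple product differs, and detecting the difference takes on the order of $\Delta^{-6}$ steps. The optimal root mean square error thus has order $k^{-1/6}$.

With budgets $\epsilon_k=k^{-\gamma}$, Corollary 1 gives the following.

| Budget decay | Order of the optimal mean square error |
|---|---|
| $0\le\gamma<1/6$ | $k^{2\gamma-1/3}$ |
| $\gamma=1/6$ | $(\log k)^{-1/3}$ |
| $\gamma>1/6$ | bounded away from zero |

## 5 | CONCLUSION

We have characterized locally private DOE of a scalar parameter from bounded independent measurements, under a moving, non-rushing attacker. Exact convergence is possible precisely when the digraph is strongly $(2F+1)$-robust with respect to the sensors and $\sum_k\min(1,\epsilon_k)^{4F+2}$ diverges. A debiased median attains the optimal rate, while monotone filters retain a bias under Laplace noise of constant scale.

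Three questions remain. The dependence on the network size is sharp only for a single agent. The cost of Algorithm 1 is exponential in $F$. Attackers that also corrupt the memory of non-faulty agents are not covered.

## REFERENCES

1. LeBlanc HJ, Zhang H, Koutsoukos X, Sundaram S. Resilient asymptotic consensus in robust networks. *IEEE J Sel Areas Commun*. 2013;31(4):766-781.
2. Fiore D, Russo G. Resilient consensus for multi-agent systems subject to differential privacy requirements. *Automatica*. 2019;106:18-26.
3. Wang J, Zhang JF, Liu XK. Differentially private resilient distributed cooperative online estimation over digraphs. *Int J Robust Nonlinear Control*. 2022. doi:10.1002/rnc.6303
4. Li T, Zhang JF. Consensus conditions of multi-agent systems with time-varying topologies and stochastic communication noises. *IEEE Trans Automat Contr*. 2010;55(9):2043-2057.
5. Wang Y, Nedić A. Tailoring gradient methods for differentially private distributed optimization. *IEEE Trans Automat Contr*. 2024;69(2):872-887.
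6. Santoro N, Widmayer P. Time is not a healer. Proceedings of STACS; 1989:304-313.
7. Chen Y, Kar S, Moura JMF. Resilient distributed parameter estimation with heterogeneous data. *IEEE Trans Signal Process*. 2019;67(19):4918-4933.
8. Roy N, Halder V, Thoppe G, et al. Tight convergence rates for online distributed linear estimation with adversarial measurements. arXiv:2604.06282; 2026.
9. Zhang S, Qian C, Liu X, Zou C. Toward exact convergence in Byzantine-robust decentralized learning: a statistical identification approach. arXiv:2604.10013; 2026.
10. He X, Ren X, Sandberg H, Johansson KH. How to secure distributed filters under sensor attacks. *IEEE Trans Automat Contr*. 2022;67(6):2843-2856.
11. Huber PJ. Robust estimation of a location parameter. *Ann Math Stat*. 1964;35(1):73-101.
12. Cheu A, Smith A, Ullman J. Manipulation attacks in local differential privacy. Proceedings of the IEEE Symposium on Security and Privacy; 2021.
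13. Karimireddy SP, He L, Jaggi M. Learning from history for Byzantine robust optimization. Proceedings of the International Conference on Machine Learning; 2021.
14. Mitra A, Sundaram S. Byzantine-resilient distributed observers for LTI systems. *Automatica*. 2019;108:108487.
15. Duchi JC, Jordan MI, Wainwright MJ. Minimax optimal procedures for locally private estimation. *J Am Stat Assoc*. 2018;113(521):182-201.
16. Heinrich P, Kahn J. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann Stat*. 2018;46(6A):2844-2870.
17. Wu Y, Yang P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann Stat*. 2020;48(4):1981-2007.
18. Rahman QI, Schmeisser G. *Analytic Theory of Polynomials*. Oxford University Press; 2002.
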